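# Deterministic Codes for the Dirty Multiple Access Channel with Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

### Abstract

In the Gaussian dirty multiple access channel, each of $K$ transmitters knows one additive interference non-causally. The dithered lattice strategies of Philosof, Zamir, Erez and Khisti achieve the same rates for arbitrary interferences as for independent Gaussian interferences of unbounded variance. We ask whether these two models are equivalent for deterministic codes, which in the first model must be reliable for every message and every interference. For $K\ge2$ users with powers $0<P_1\le\dots\le P_K$ and noise variance $N$, the two sum capacities are shown to be equal if and only if $N\le\sqrt{P_1P_2}-P_1$. With equal powers, arbitrary interference is therefore strictly worse at every SNR. When every SNR is at least $400K^2$, the deterministic capacity region is determined. For equal powers in this range the sum capacity is $\frac12\log(1/K^2+\mathrm{SNR})$, whereas secret dithers achieve $\frac12\log(1/K+\mathrm{SNR})$.

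## I. Introduction

We study the $K$-user dirty multiple access channel (MAC)

$$Y=\sum_{i=1}^K(X_i+S_i)+Z,\qquad Z\sim\mathcal N(0,N). \tag{1}$$

Transmitter $i$ has power $P_i$, where $0<P_1\le\dots\le P_K$. It alone knows the interference $S_i$, and it knows it non-causally. One user gives Costa's channel [2], and two users give the doubly dirty MAC of Philosof, Zamir, Erez and Khisti [1].

In [1], "strong interference" means either arbitrary sequences or independent Gaussian sequences whose variance tends to infinity, and the two meanings are treated as equivalent. Under both, the sum rate is at most the single-user bound $\frac12\log(1+P_1/N)$. For two users, lattice strategies meet this bound when

$$N\le\sqrt{P_1P_2}-P_1. \tag{2}$$

For $K$ equal powers $P$, they achieve $\frac12\log(1/K+P/N)$.

Like the single-user scheme of [3], these strategies use dithers that are shared with the receiver and independent of the interferences. For Gaussian interference the dither is only a proof device, since a good realization can be fixed. For arbitrary interference, fixing it changes the problem, because the worst interferences then depend on it. We ask: *can one fixed code handle every interference at the rates that are possible for strong Gaussian interference?*

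For one user it can, by an argument of Ahlswede [4]. The encoder sees the interference, picks a codebook that works for it, and announces the choice. With several users, no encoder sees enough to make that choice. We prove the following for $K\ge2$.

* At all powers, the two models have the same sum capacity if and only if (2) holds (Theorem 5).
* If $P_1\ge400K^2N$, the sum capacity with arbitrary interference is (Theorem 4)

$$R^*=\sup_{\ell>0}\frac12\log\frac{\ell^2}{N+\sigma(\ell)^2},\qquad \sigma(\ell)=\sum_{i=1}^K\big(\ell-\sqrt{P_i}\big)^+ . \tag{3}$$

Here $\ell$ is the scale of a lattice. An encoder that cannot reach the nearest lattice point leaves a self noise of amplitude $\ell-\sqrt{P_i}$. Independent dithers make these self noises add in power, while the worst interferences make them add in amplitude. The main task is to show that no code, with or without lattice structure, escapes this loss. The coding theorems of [1] are unaffected, since they use random dithers.

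Later work on the dirty MAC concerns Gaussian interference. It includes a constant-gap result [5], further lattice rates [6], and outer bounds for a single dirty user [7]. Adversarial dirty-paper channels [8], [9] and MACs [10] have been studied with a jamming signal that the encoders do not see. In (1), every adversarial signal is seen by an encoder. To our knowledge, the single-user bound is the best published outer bound for our problem.

Several tools are borrowed. The codes adapt the arguments of Csiszár and Körner [11] and of Ahlswede [4]. The converse uses the optimality conditions of rate-distortion theory [12], a bound of Haussler and Opper [13], and Talagrand's transport inequality [14]. Widths of a prescribed law have been compared with rate-distortion functionals up to universal constants, for example in [15]. Lemma 2 below is a comparison of a related kind, in which the leading constant must be exact.

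Section II defines the two capacities. Section III gives the outer bounds and Section IV the lattice scheme. Section V contains the capacity results, and Section VI lists what remains open.

## II. Problem Formulation

### A. Arbitrary and Gaussian Interference

A deterministic code of length $n$ has encoders $x_i=f_i(w_i,s_i)$ with $|x_i|^2\le nP_i$, and a decoder $g$. Its error probability with *arbitrary interference* is

$$\max_{w}\ \sup_{s_1,\dots,s_K\in\mathbb R^n}\Pr\{g(Y)\ne w\},\qquad w=(w_1,\dots,w_K).$$

Let $C_{\rm arb}$ be the resulting sum capacity. The worst interferences may depend on the messages. A dither on which they may also depend, such as one generated from a public seed, does not change $C_{\rm arb}$.

Let $C_Q$ be the usual sum capacity when the $S_i$ are independent and i.i.d. $\mathcal N(0,Q)$. It is non-decreasing in the powers and, by time sharing, concave in them. It is non-increasing in $Q$, and we put $C_\infty=\lim_{Q\to\infty}C_Q$. Revealing $S_2,\dots,S_K$ and applying [1, Theorem 1] gives

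$$C_{\rm arb}\le C_\infty\le\tfrac12\log(1+P_1/N). \tag{4}$$

We assume $K\ge2$ from now on. Logarithms are natural, and in all proofs we scale so that $N=1$.

### B. Notation and Standard Inequalities

All random vectors lie in $\mathbb R^n$ and have finite second moments. We write $\langle A,B\rangle=\frac1n\mathbb E[A\cdot B]$, $\|A\|^2=\langle A,A\rangle$ and $\operatorname{mmse}(A|U)=\|A-\mathbb E[A|U]\|^2$. Entropy $h$, information $I$ and divergence $D$ are **divided by $n$**. The distance $W_2$ is the minimum of $\|A-B\|$ over couplings. The symbol $Z_\tau$ denotes fresh $\mathcal N(0,\tau I)$ noise, and $Z=Z_1$.

**(F1)** With $Y=A+E+Z_\tau$, the identity $h(A)-h(Y)=h(A|Y)-h(Y|A)$ gives

$$h(A)-h(Y)\le h(E+Z_\tau|Y)-h(Z_\tau)\le h(E+Z_\tau)-h(Z_\tau)\le\tfrac12\log\big(1+\|E\|^2/\tau\big).$$

This is the computation behind [1, Theorem 1].

**(F2)** The score $\psi=\nabla\log p_Y(Y)$ of $Y=A+Z_\tau$ satisfies $\mathbb E[Z_\tau|Y]=-\tau\psi$. De Bruijn's identity then gives $0\le h(A+Z_{\tau+s})-h(A+Z_\tau)\le s/(2\tau)$. Combining this with (F1) at noise variance $s=\|A-A'\|$ gives (compare [16])

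$$|h(A+Z)-h(A'+Z)|\le\|A-A'\|.$$

**(F3)** Talagrand's inequality [14] states that $W_2^2(A,\mathcal N(0,I))\le2D(P_A\|\mathcal N(0,I))$. Applied conditionally on a variable $U$, it has two consequences.

* (a) If $G$ is standard Gaussian, there is a standard Gaussian $G'$, independent of $U$, with $\|G-G'\|^2\le2I(G;U)$.
* (b) There is a standard Gaussian $G$, independent of $U$, with $\langle A,G\rangle\ge e^{h(A|U)}/\sqrt{2\pi e}$. To see this, apply the inequality to $A$ divided by the right-hand side and expand both sides.

**(F4)** A vector $B$ is *$V$-subgaussian* if $\mathbb Ee^{a\cdot B}\le e^{V|a|^2/2}$ for all $a$. It then has mean zero, and the Donsker–Varadhan formula gives $\|\mathbb E[B|U]\|^2\le2V\,I(B;U)$. By Hölder's inequality, the parameters $\sqrt V$ are subadditive under any coupling.

**(F5)** If $h(A')$ is finite, then

$$W_2^2(A+Z_\tau,A')\le W_2^2(A,A')+\tau\,[h(A+Z_\tau)-h(A')].$$

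This follows by integrating the evolution variational inequality of the heat flow, $\frac{d}{d\tau}W_2^2(A+Z_\tau,A')\le h(A+Z_\tau)-h(A')$ [17, Ch. 11].

**(F6)** A vector $Y$ with score $\psi$ satisfies Stam's inequality $e^{2h(Y)}\ge2\pi e/\|\psi\|^2$. Equivalently, it satisfies the logarithmic Sobolev inequalities $D(P_Y\|\mathcal N(0,vI))\le\frac v2\|\psi+Y/v\|^2$ for $v>0$ [18].

## III. Outer Bounds for Arbitrary Interference

Given a code and a message tuple $w$, let $\mathcal T_i$ be the closure of $\{s+f_i(w_i,s):s\in\mathbb R^n\}$. Every point of $\mathbb R^n$ is within distance $\sqrt{nP_i}$ of $\mathcal T_i$. We call closed sets with this property *admissible*. For a random $S_i$, we let $T_i$ be a nearest point of $\mathcal T_i$ and put $X_i=T_i-S_i$. For a large parameter $q$, define

$$\Delta(A)=\tfrac12\log(2\pi eq)-h(A+Z).$$

**Lemma 1.** *Suppose that for every $n$ and all admissible sets there are random vectors $A_q\in\mathcal T_1+\dots+\mathcal T_K$ such that, as $q\to\infty$,*

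$$\|A_q\|\le\sqrt q+O(1)\quad\text{and}\quad\limsup\Delta(A_q)\le R.$$

*Then $C_{\rm arb}\le R$.*

*Proof:* Fix a code with sum rate $R_0$ and error probability $\epsilon$. By continuity in $t$, we have $\Pr\{g(t+Z)\ne w\}\le\epsilon$ for every $t$ in the sumset belonging to $w$. Let $J$ be a uniform message tuple, and let $Y=A_q(J)+Z$. Fano's inequality gives

$$(1-\epsilon)R_0-\tfrac{\log2}{n}\le h(Y)-h(Y|J).$$

There are finitely many messages, so $h(Y)\le\frac12\log(2\pi eq)+o(1)$. The right side therefore has upper limit at most $R$. $\square$

### A. An Outer Bound at High SNR

**Theorem 1 (high SNR outer bound).** *If $P_1\ge400K^2N$, then $C_{\rm arb}\le R^*$.*

We use three lemmas, proved in Appendix I. The first splits the output of any encoder into a center $M$ and a self noise $B$. If the centers are sparse, then $B$ can be correlated with a Gaussian vector that is independent of the center, up to a remainder term.

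**Lemma 2.** *Let $S\sim\mathcal N(0,qI)$, $\|T-S\|^2\le P$ and $V>0$. There is a random vector $M$ such that $B=T-M$ is $V$-subgaussian given $M$, with the following property. For every random vector $U$ generated from $M$ with $I(M;U)<\infty$, there is a standard Gaussian $G$, independent of $M$, such that $\langle B,G\rangle\ge0$ and*

$$\sqrt q\,e^{-I(M;U)}\le\sqrt P+\langle B,G\rangle+\frac{\|M-U\|^2+\frac12\operatorname{mmse}(B|G)}{\sqrt V}. \tag{5}$$

The next two lemmas supply the entropy that pays for the two parts of the remainder.

**Lemma 3.** *For every $M$ there is a $U$, generated from $M$ with $I(M;U)<\infty$, such that every $B$ that is $\frac14$-subgaussian given $M$ satisfies*

$$I(M;M+B+Z)\ge I(M;U)+\tfrac1{10}\|M-U\|^2 .$$

**Lemma 4.** *Let $B$ be $\frac14$-subgaussian given $M$, and let $G$ be standard Gaussian and independent of $M$. Put $\beta=\langle B,G\rangle$ and $\zeta=B-\beta G$. Then*

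$$I(B;B+Z|M)\ge\tfrac25\big(\beta^2+\|\zeta\|^2\big). \tag{6}$$

*If $0\le\beta\le\frac1{16}$, then also*

$$I(B;B+Z|M)\ge\tfrac12\log(1+\beta^2)+\tfrac18\|\zeta\|^2. \tag{7}$$

*Proof of Theorem 1:* Fix admissible sets and $\delta>0$, and put $V=1/(4K^2)$. A *piece* of $\mathcal T_i$ is a pair $(B,G)$ in which $G$ is standard Gaussian, $B$ is $V$-subgaussian, and $c+B\in\mathcal T_i$ almost surely for some constant $c$. Its *width* is $\langle B,G\rangle$. Let $\beta_i^*\in[0,\sqrt V]$ be the supremum of these widths.

Choose a user $r$ that minimizes $\sqrt{P_r}+\beta_r^*$. For each $j\ne r$, fix a piece of $\mathcal T_j$ with constant $c_j$ and width $\beta_j\ge(\beta_j^*-\delta)^+$. These choices do not depend on $q$.

For user $r$, take $S_r\sim\mathcal N(0,qI)$. Lemma 2 gives $T_r=M+B_r$. Take $U$ from Lemma 3, and then $G$ from Lemma 2. Given $M$, the pair $(B_r,G)$ is a piece of $\mathcal T_r$, so $\beta_r=\langle B_r,G\rangle\le\beta_r^*$. Put $\ell=\sqrt{P_r}+\beta_r$. The choice of $r$ gives $\beta_j^*\ge\ell-\sqrt{P_j}$ for all $j$. Hence

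$$\beta:=\sum_i\beta_i\ge\sigma(\ell)-K\delta. \tag{8}$$

Now drive all the pieces with this same $G$, generating the $B_j$, $j\ne r$, from $G$ with independent randomness. By (F4), $B=\sum_iB_i$ is $\frac14$-subgaussian given $M$. By conditional independence given $G$, the vector $\zeta=B-\beta G$ satisfies

$$\|\zeta\|^2\ge\operatorname{mmse}(B|G)\ge\operatorname{mmse}(B_r|G).$$

The vector $A_q=M+B+\sum_{j\ne r}c_j$ lies in the sumset and has norm at most $\sqrt q+O(1)$. We have

$$h(A_q+Z)=I(M;M+B+Z)+I(B;B+Z|M)+h(Z).$$

Lemma 3 therefore gives

$$\Delta(A_q)\le\log\big(\sqrt q\,e^{-I(M;U)}\big)-\tfrac1{10}\|M-U\|^2-I(B;B+Z|M).$$

Insert (5), using $\log(\ell+x)\le\log\ell+x/\ell$ and $\ell\sqrt V\ge10$. The terms in $\|M-U\|^2$ drop out, leaving

$$\Delta(A_q)\le\log\ell+\tfrac1{20}\|\zeta\|^2-I(B;B+Z|M).$$

If $\beta\le\frac1{16}$, then (7) and (8) give $\Delta(A_q)\le\frac12\log\frac{\ell^2}{1+\beta^2}\le R^*+K\delta$.

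If $\beta>\frac1{16}$, use (6), together with $\ell\le\sqrt{P_1}+\beta+K\delta$ and $\sqrt{P_1}\ge40$. This gives

$$\Delta(A_q)\le\log\sqrt{P_1}+\frac{\beta+K\delta}{40}-\frac25\beta^2\le\log\sqrt{P_1}+K\delta\le R^*+K\delta.$$

Apply Lemma 1 and let $\delta\to0$. $\square$

### B. When the Single-User Bound Is Not Attained

**Theorem 2.** *If (2) fails, then $C_{\rm arb}<\frac12\log(1+P_1/N)$.*

*Proof:* See Appendix II. $\square$

## IV. Lattice Based Transmission without Dither

Fix $\ell>0$. By [19], there are lattices $\Lambda\subset\mathbb R^n$ that are good for covering and packing simultaneously. After scaling, their covering radius is $\ell\sqrt n$ and their minimum distance is at least $(\ell-o(1))\sqrt n$. Their cell volume is that of a ball of radius $(\ell-o(1))\sqrt n$.

One user sends a codeword $v_i\in\mathbb R^n/\Lambda$, and the others use $v_j=0$. The encoders are

$$x_j=\alpha_j\big([v_j-s_j]\bmod\Lambda\big),\qquad\alpha_j=\min\{1,\sqrt{P_j}/\ell\},\qquad j=1,\dots,K.$$

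They meet the power constraints for all interferences. Modulo $\Lambda$, the receiver sees

$$Y=v_i+b+Z,\qquad|b|\le\sigma(\ell)\sqrt n, \tag{9}$$

where $b$ is the sum of the self noises. It may depend on the codeword and on the codebook.

**Theorem 3 (deterministic lattice strategies).** *Put $\sigma=\sigma(\ell)$ and $\rho^2=N+\sigma^2$. When the other users send no data, user $i$ achieves every positive rate below $\log(\ell/\rho)$ with arbitrary interference in each of these cases:*

**a)** *$3\sigma^2<N$ and $\ell>4\rho$;*

**b)** *$P_j\ge\ell^2$ for all $j\ne i$.*

*Proof:* See Appendix III. $\square$

## V. The Dirty MAC with Arbitrary Interference

### A. Capacity Region at High SNR

**Theorem 4 (capacity region).** *If $P_1\ge400K^2N$, the capacity region of deterministic codes with arbitrary interference is the set of non-negative rates with $\sum_iR_i\le R^*$.*

*Proof:* The converse is Theorem 1. In the given range, the supremum in (3) is attained. At the maximizer, $\ell^2/\rho^2\ge P_1\ge1600$. Since $\ell\le\sqrt{P_1}+\sigma$, this forces $\sigma\le2\sqrt{P_1}/(P_1-1)<0.06$. So Theorem 3a applies to each user in turn, and time sharing gives the region. $\square$

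**Corollary 1 (equal powers).** *If every user has power $P\ge400K^2N$, then*

$$C_{\rm arb}=\frac12\log\Big(\frac1{K^2}+\frac PN\Big).$$

**Corollary 2 (doubly dirty MAC).** *If $K=2$ and $P_1\ge1600N$, then*

$$C_{\rm arb}=\begin{cases}\dfrac12\log\Big(1+\dfrac{P_1}N\Big),&N\le\sqrt{P_1P_2}-P_1,\\[2mm]\dfrac12\log\dfrac{P_2}{N+(\sqrt{P_2}-\sqrt{P_1})^2},&\sqrt{P_1P_2}-P_1\le N\le P_2-P_1,\\[2mm]\dfrac12\log\Big(\dfrac14+\dfrac{(\sqrt{P_1}+\sqrt{P_2})^2}{4N}\Big),&N\ge P_2-P_1.\end{cases}$$

*Proof:* The function $(N+\sigma(\ell)^2)/\ell^2$ is convex in $1/\ell$. Suppose that $k$ terms of $\sigma(\ell)$ are positive, and let $u$ be the sum of their $\sqrt{P_i}$. The stationary point is then $k\ell=u+N/u$, where $\ell^2/\rho^2=(1+u^2/N)/k^2$. This gives Corollary 1 and the outer cases of Corollary 2. In the middle case the optimum is at the corner $\ell=\sqrt{P_2}$. $\square$

### B. Comparison with Gaussian Interference for General SNR

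**Theorem 5 (equivalence of the two models).** *For all positive powers and $N>0$, we have $C_{\rm arb}=C_\infty$ if and only if (2) holds. In that case both equal $\frac12\log(1+P_1/N)$.*

*Proof:* If (2) holds, Theorem 3b applies to user 1 with $\ell=\sqrt{P_1}+1/\sqrt{P_1}$. Then $\ell^2/\rho^2=1+P_1$, so equality holds throughout (4).

Suppose that (2) fails. If $C_\infty=\frac12\log(1+P_1)$, then Theorem 2 gives $C_{\rm arb}<C_\infty$. The remaining case is treated in Appendix IV. $\square$

Appendix IV evaluates neither capacity. It shows that a code for arbitrary interference always contains slack that can be used when the interferences are independent. If a set $\mathcal T_r$ is thin at small scales, user $r$ can save power by blurring it. If it is thick, a second user can save power by borrowing the room inside it.

## VI. Summary

For deterministic codes, arbitrary and strong Gaussian interference give the same sum capacity exactly under the power imbalance condition of [1, Theorem 3]. When every SNR is at least $400K^2$, undithered lattice strategies are optimal for arbitrary interference, and their self noises add in amplitude.

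This threshold is about 32 dB for two users and has not been optimized. Below it, when (2) fails, we have not determined $C_{\rm arb}$. There Theorem 5 proves that the loss is positive, but gives no useful estimate of its size.

## Appendix I: Proofs of Lemmas 2–4

*Proof of Lemma 2:* Generate $M$ from $T$ so as to minimize

$$I(T;M)+\frac{\|T-M\|^2}{2V}.$$

The minimum is attained, by tightness and lower semicontinuity. Let $\mu$ be the law of $M$, and put $F(t)=\int e^{-|t-m|^2/2V}\mu(dm)$. The optimality conditions [12] state the following:

* Given $M=m$, the law of $T$ has density $e^{-|t-m|^2/2V}/F(t)$ with respect to $P_T$.
* For every $m'\in\mathbb R^n$, $\mathbb E[e^{-|T-m'|^2/2V}/F(T)]\le1$.

Taking $m'=m+Va$ shows that $B$ is $V$-subgaussian given $M$.

Now let $S-T-M-U$ be a Markov chain, and put $d=\|M-U\|^2$. Since $\mathbb E[B|M,U]=0$, we have $\|T-U\|^2=\|T-M\|^2+d$. Comparing $U$ with the minimizer $M$ gives

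$$I(T;M|U)=I(T;M)-I(T;U)\le\frac d{2V}. \tag{10}$$

Also $h(S|U)\ge h(S)-I(M;U)$. So (F3b) gives a standard Gaussian $G_0$, generated from $(S,U)$ and independent of $U$, with

$$\sqrt q\,e^{-I(M;U)}\le\langle S,G_0\rangle\le\sqrt P+\langle T,G_0\rangle. \tag{11}$$

Data processing gives $I(G_0;M,U)=I(G_0;M|U)\le I(T;M|U)$. By (10) and (F3a), there is a standard Gaussian $G_1$, independent of $(M,U)$, with $\|G_0-G_1\|^2\le d/V$.

Put $\bar B=\mathbb E[B|G_1]$ and $e_1=\|B-\bar B\|^2$. The vectors $B-\bar B$ and $M-U$ are both orthogonal to $G_1$. They are also orthogonal to each other, because $\mathbb E[B|M,U]=0$ and $\bar B$ is centered and independent of $(M,U)$. Since $\langle U,G_0\rangle=0$,

$$\begin{aligned}\langle T,G_0\rangle&=\langle\bar B,G_0\rangle+\langle B-\bar B+M-U,\;G_0-G_1\rangle\\&\le\langle\bar B,G_0\rangle+\sqrt{(e_1+d)\,d/V}\;\le\;\langle\bar B,G_0\rangle+\frac{d+e_1/2}{\sqrt V}.\end{aligned} \tag{12}$$

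Finally, generate $G$ from $G_1$ through the channel $P_{G_0|G_1}$, using fresh randomness. Then $G$ is standard Gaussian and independent of $M$. Moreover $\langle B,G\rangle=\langle\bar B,G\rangle=\langle\bar B,G_0\rangle$ and $\operatorname{mmse}(B|G)\ge e_1$. So (11) and (12) give (5). If $\langle B,G\rangle<0$, replace $G$ by $-G$. $\square$

*Proof of Lemma 3:* This is the argument of Haussler and Opper [13]. Let $\mu$ be the law of $M$, and put $F(m)=\int e^{-|m-u|^2/10}\mu(du)$. Given $M=m$, draw $U$ from $e^{-|m-u|^2/10}\mu(du)/F(m)$. Bounding $I(M;U)$ by the mean divergence of this law from $\mu$ gives

$$I(M;U)+\tfrac1{10}\|M-U\|^2\le-\tfrac1n\mathbb E\log F(M)<\infty.$$

Let $p_m$ be the density of $Y=M+B+Z$ given $M=m$. Under $p_m$, the vector $Y-m$ is $\frac54$-subgaussian. The Cauchy–Schwarz inequality with $a=\frac25(u-m)$ gives

$$\int\sqrt{p_mp_u}\le\Big(\int e^{a\cdot y}p_m\int e^{-a\cdot y}p_u\Big)^{1/2}\le e^{-|m-u|^2/10}.$$

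The variational lower bound on information, followed by Jensen's inequality given $M$, now yields

$$nI(M;Y)\ge\mathbb E\log\frac{\sqrt{p_M(Y)}}{\int\sqrt{p_u(Y)}\,\mu(du)}\ge-\mathbb E\log F(M).\qquad\square$$

*Proof of Lemma 4:* Put $Y=B+Z$. Given $M$, it is $\frac54$-subgaussian, and $\mathbb E[Y|B,M]=B$. So (F4) gives (6), because $\|B\|^2=\beta^2+\|\zeta\|^2$.

For (7), put $v=1+\beta^2$. Since $\|Y\|^2=v+\|\zeta\|^2$,

$$I(B;Y|M)=\tfrac12\log v+\frac{\|\zeta\|^2}{2v}-\mathbb E\,D\big(P_{Y|M}\|\mathcal N(0,vI)\big). \tag{13}$$

We bound the divergence for each value of $M$, keeping $\beta$ fixed, and drop $M$ from the notation. By (F2), the score of $Y$ satisfies

$$\psi+Y/v=\beta\big(\mathbb E[G|Y]-\beta Y/v\big)+\mathbb E[\zeta|Y]. \tag{14}$$

By convexity, the divergence of $(G,Y)$ from $(G,\beta G+Z)$ is at most $\|\zeta\|^2/2$. Under the latter law, the posterior of $G$ is $\mathcal N(\beta y/v,I/v)$. The chain rule then gives $\|\mathbb E[G|Y]-\beta Y/v\|^2\le\|\zeta\|^2/v$. So the first term in (14) has norm at most $\|\zeta\|/16$.

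For the second term, put $H=\zeta+Z_{1/16}$. It is subgaussian with parameter $(\frac12+\frac1{16})^2+\frac1{16}\le(\frac58)^2$. Also $I(H;G)\le I(H;\zeta)\le8\|\zeta\|^2$. By (F3a), some standard Gaussian $G'$ independent of $H$ has $\|G-G'\|\le4\|\zeta\|$. Given $H$, the vector $\beta G'+Z$ has the fixed law $\mathcal N(0,vI)$. Convexity therefore gives

$$I(H;Y)\le\tfrac12\|B-\beta G'\|^2\le\tfrac12\big(\tfrac54\big)^2\|\zeta\|^2.$$

By (F4), $\|\mathbb E[\zeta|Y]\|=\|\mathbb E[H|Y]\|\le\frac58\cdot\frac54\|\zeta\|$.

Thus (14) has norm at most $\frac{27}{32}\|\zeta\|$, and (F6) bounds the divergence by $\frac v2(\frac{27}{32})^2\|\zeta\|^2$. Average over $M$ and insert this in (13). Since $v\le\frac{257}{256}$, the resulting coefficient of $\|\zeta\|^2$ exceeds $0.14$. $\square$

## Appendix II: Proof of Theorem 2

Put $L=(P_1+1)^2/P_1$ and $\alpha=P_1/(P_1+1)$. The failure of (2) means that $P_2<L$. Fix one point of each $\mathcal T_i$ with $i\ge3$, which only shifts the output. Take independent $S_1\sim\mathcal N(0,QI)$ and $S_2\sim\mathcal N(0,qI)$.

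By Lemma 1, it suffices to find $Q$ and $\eta>0$ such that $\Delta(T_1+T_2)\le\frac12\log(1+P_1)-\eta$ for all $n$, $q$ and admissible sets. If there are none, then along some sequence of instances with $Q\to\infty$,

$$\Delta(T_1+T_2)\ge\tfrac12\log(1+P_1)-o(1). \tag{15}$$

Let $\Sigma=S_1+T_2$ and $\xi=X_1/\alpha$, so that $\|\xi\|^2\le L$. By (F1), $h(\Sigma)\ge h(S_2)-o(1)$. For $0<t\le\alpha$, put $v=L(1-t)$ and $\tau=tv$, and define

$$E=t\xi+Z_\tau,\qquad U=E-\xi,\qquad Y_t=\Sigma+E,$$

$$\delta(t)=h(Y_t)-h(\Sigma)-\tfrac12\log(1-t).$$

Then $\|E\|^2\le Lt$, $\|U\|^2\le v$ and $Y_\alpha=T_1+T_2+Z$. By (15), $\delta(\alpha)\le o(1)$. By (F1),

$$\delta(t)\ge\tfrac12\log(2\pi eLt)-h(E|Y_t)\ge0.$$

Let $\psi$ be the score of $Y_t$. Differentiating, and using $\langle Z_\tau,\psi\rangle=-\tau\|\psi\|^2$, gives

$$\frac d{dt}h(Y_t)=-\langle\xi,\psi\rangle+\frac{L(1-2t)}2\|\psi\|^2=\frac{\|U+v\psi\|^2-\|U\|^2}{2v(1-t)}.$$

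Hence $\delta'(t)\ge\operatorname{mmse}(U|Y_t)/(2L)$. So $\delta$ is non-decreasing, and some $t\in[\alpha/2,\alpha]$ satisfies

$$\operatorname{mmse}(U|Y_t)=o(1),\qquad h(E|Y_t)\ge\tfrac12\log(2\pi eLt)-o(1). \tag{16}$$

Fix this $t$, noting that $\tau\ge\frac12$, and fix $\epsilon\in(0,\frac14]$.

We next show that $U^+=U+Z'_\epsilon$, where $Z'_\epsilon$ is fresh noise, has nearly maximal entropy. We have $I(E;U^+|Y_t)\le\operatorname{mmse}(U|Y_t)/(2\epsilon)=o(1)$. So (16) gives $\operatorname{mmse}(E|U^+)\ge Lt-o(1)$. Now $(1-t)E=Z_\tau+tZ'_\epsilon-tU^+$. If $\psi_+$ is the score of $U^+$, then (F2) gives

$$(1-t)\tau-o(1)\le\operatorname{mmse}(Z_\tau+tZ'_\epsilon|U^+)=\tau+t^2\epsilon-(\tau+t\epsilon)^2\|\psi_+\|^2 .$$

Thus $\|\psi_+\|^2\le1/(v+\epsilon)+o(1)$. By (F6), $h(U^+)\ge\frac12\log(2\pi ev)-o(1)$.

Split $Z_\tau=Z^a+Z^b$ into independent parts, where $Z^b$ has variance $\epsilon$, and put $U^-=U-Z^b$. By (F2), $h(U^-)\ge h(U^+)-4\epsilon$. By (16), $h(U^-|Y_t)\le\frac12\log(2\pi e\epsilon)+o(1)$. Since $U^-$ is a function of $(\xi,Z^a)$,

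$$\begin{aligned}h(Y_t)&=h(T_2+Z^b)+I(S_1,\xi,Z^a;Y_t)\\&\ge h(S_2)-\tfrac12\log(1+P_2/\epsilon)+I(U^-;Y_t)\\&\ge h(S_2)+\tfrac12\log\frac v{P_2+\epsilon}-4\epsilon-o(1).\end{aligned}$$

Finally, $\delta(\alpha)\ge\delta(t)$ gives

$$\Delta(T_1+T_2)\le\tfrac12\log(1+P_1)+\tfrac12\log\frac{P_2+\epsilon}L+4\epsilon+o(1).$$

For small $\epsilon$, this contradicts (15). $\square$

## Appendix III: Proof of Theorem 3

Choose $\rho'>\rho$ close to $\rho$, and a rate $0<R<\log(\ell/\rho')$. Draw $e^{nR}$ codewords independently and uniformly on the torus $\mathbb R^n/\Lambda$. The decoder looks for a unique codeword within distance $\rho'\sqrt n$ of $Y$ on the torus.

In (9), $\Pr\{|b+Z|>\rho'\sqrt n\}\to0$ uniformly in $b$. A uniform point falls in a given ball of radius $\rho'\sqrt n$ with probability at most $(\rho'/\ell)^ne^{o(n)}$. So the expected number of other codewords in such a ball is exponentially small.

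**a)** Here $\rho>2\sigma$. We may therefore assume $\rho'^2<1+(\rho-\sigma)^2$ and $4\rho'<\ell$. For a torus point $u$ at distance more than $\rho\sqrt n$ from $0$, define

$$\phi_b(u)=\Pr\big\{|b+Z|\le\rho'\sqrt n,\ \operatorname{dist}(b+Z,u)\le\rho'\sqrt n\big\}.$$

Put $\phi_b(u)=0$ for all other $u$.

Only a representative of $u$ with norm at most $2\rho'\sqrt n$ can contribute to this event. The minimum distance of $\Lambda$ allows at most one such representative, and it lies at least $(\rho-\sigma)\sqrt n$ from $b$. Hence $\phi_b(u)\le e^{-cn}$ for some $c>0$, uniformly in $u$ and $b$.

Fix $b$ and a codeword $v$. The sum $\Phi=\sum_{v'\ne v}\phi_b(v'-v)$ has independent terms in $[0,e^{-cn}]$ and an exponentially small mean. Chernoff's bound gives

$$\Pr\{\Phi>1/n\}\le\exp\big[(2\,\mathbb E\Phi-1/n)e^{cn}\big],$$

which is doubly exponentially small. A $1/n$-net of the allowed $b$ has $e^{O(n\log n)}$ points. So with high probability, $\Phi\le1/n$ for all codewords and all points of the net.

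Delete every codeword that has another within distance $\rho\sqrt n$. The expected fraction deleted is exponentially small. The remaining code has vanishing maximal error on the net. Moving $b$ by at most $1/n$ changes any error probability by at most $1/n$, so the same holds for all $b$.

**b)** Now $b$ depends only on $v_i$ and $s_i\bmod\Lambda$. Let user $i$ encode for the nearest point to $s_i$ in a $1/n$-net of the torus. This again changes error probabilities by at most $1/n$.

For a fixed message and net point, the error probability averaged over codebooks is at most some $\epsilon_n\to0$. A random codebook thus has error at most $2\epsilon_n$ with probability at least $\frac12$. Draw $n^2$ independent codebooks. There are $e^{O(n\log n)}$ pairs of a message and a net point, so with high probability every pair has a good codebook.

Following [4], user $i$ picks a good codebook and sends its index in a prefix. Each prefix symbol carries one bit, using the scalar lattice $n^{1/4}\mathbb Z$, the codewords $0$ and $n^{1/4}/2$, and all $\alpha_j=1$. The prefix has length $O(\log n)$, energy $o(n)$ and vanishing error probability. Adding $o(n)$ idle symbols restores the power constraints. $\square$

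## Appendix IV: Completion of the Proof of Theorem 5

We first show that independent strategies achieve the rate $\Delta$ with Gaussian interference.

**Lemma 5.** *Fix $Q$ and a user $r$. Let the pairs $(S_i,T'_i)$ be independent, with $S_r\sim\mathcal N(0,qI)$ and $S_i\sim\mathcal N(0,QI)$ for $i\ne r$. If $\|T'_i-S_i\|^2\le P'_i\le P_i$ for all $i$, then*

$$\Delta\Big(\sum_iT'_i\Big)\le C_Q(P'_1,\dots,P'_K)+o(1)$$

*as $q\to\infty$, uniformly over the pairs.*

*Proof:* Treat $n$ channel uses as one letter. Each user $i\ne r$ applies the channel $P_{T'_i-S_i|S_i}$ to its interference. User $r$ has a true interference $S^0$ of variance $Q$. It takes a code letter $H\sim\mathcal N(0,\sqrt q\,I)$ and a shared Gaussian dither $\Theta$ of variance $q-Q-\sqrt q$. It then applies its channel to $S_r=S^0+\Theta-H$.

Adding $\Theta$, the receiver obtains $H+Y_0$, where $Y_0=\sum_iT'_i+Z$. Random coding achieves

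$$I(H;H+Y_0)\ge h(H+Y_0)-h(Y_0).$$

After adding a small fraction of idle symbols, the power constraints hold with high probability. Violations are counted as errors, and all the code's randomness can then be fixed.

Write $H=H'-S_r/\sqrt q$. Then $H'$ is Gaussian with variance $\sqrt q-1$, independent of the pairs and of $Z$. So $H+Y_0=S_r+E+H'$, where $E$ is independent of $H'$ and $\|E\|$ is bounded in terms of $Q$ and the powers. By (F1), $h(H+Y_0)\ge h(S_r)-o(1)$. $\square$

Assume now that $C_\infty<\frac12\log(1+P_1)$. We have $C_\infty>0$, by using Theorem 3a with $\sigma=0$ in short bursts. Choose $\gamma>0$ such that

$$3\gamma\le C_\infty\le\tfrac12\log(1+P_1)-2\gamma.$$

Take any $Q$ so large that $C_Q\le C_\infty+\gamma$ and $\frac12\log(1+P_K/Q)\le\gamma$.

Let $(\lambda_i)\ge0$ be a supergradient of the concave function $C_Q$ at the given powers. Put $\bar P=\max_i(P_i+1)^2/P_i$. By Theorem 3b, raising every power except $P_i$ to $\bar P$ raises $C_Q$ to at least $\frac12\log(1+P_i)$. Hence $\bar P\sum_{j\ne i}\lambda_j\ge\gamma$ for every $i$. It follows that two distinct users $r$ and $j$ have

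$$\lambda_r,\lambda_j\ge\lambda:=\frac\gamma{K\bar P}.$$

So if strategies as in Lemma 5 save power $p$ at either of these users, then

$$\Delta\Big(\sum_iT'_i\Big)\le C_Q-\lambda p+o(1). \tag{17}$$

Define the following constants, none of which depends on $Q$, $q$ or $n$:

$$a=e^\gamma-1,\quad\epsilon=\min\Big\{\frac12,\frac{\lambda a}4\Big\},\quad m=\Big\lceil\frac{1+1/\lambda}{\epsilon^2}\Big\rceil,\quad\tau_k=a^2\epsilon^{2k},$$

$$\eta=\min\Big\{\gamma,\ \frac{\tau_m}2,\ \frac{\lambda a\sqrt{\tau_m}}2\Big\}.$$

Fix admissible sets and independent $S_i$ as in Lemma 5. Put $A=\sum_iT_i$ and $d(\tau)=h(S_r)-h(T_r+Z_\tau)$. In each of three cases we find a vector in the sumset with $\Delta\le C_Q-\eta+o(1)$.

**a)** Suppose $\Delta(A)\le2\gamma$. Then $A$ itself works, since $C_Q\ge3\gamma$.

**b)** Suppose $d(\tau_m)\ge1/\lambda$. By (F5), some $T'_r$ with the law of $T_r+Z_{\tau_m}$ satisfies $\|T'_r-S_r\|^2\le P_r-\tau_m/\lambda$. By (F2) and (17),

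$$\Delta(A)\le\Delta(A+Z_{\tau_m})+\frac{\tau_m}2\le C_Q-\frac{\tau_m}2+o(1).$$

Again $A$ works.

**c)** Suppose neither holds. For large $q$ we have $d(\tau_0)\ge-1$. So some $k<m$ satisfies $d(\tau_{k+1})-d(\tau_k)\le\epsilon^2$. Put $\tau=\tau_k$. Apply (F5) with both of its vectors equal to $T_r+Z_{\tau_{k+1}}$, and use the triangle inequality. This gives

$$W_2(T_r+Z_\tau,\,T_r)\le\epsilon\sqrt\tau+\sqrt{\tau_{k+1}}=2\epsilon\sqrt\tau. \tag{18}$$

Next, (F1) gives $h(A-X_j)\ge h(T_r+S_j)\ge h(S_r)-\gamma$. A second use of (F1) gives

$$h(X_j+Z)-h(Z)\ge h(A-X_j)-h(A+Z)\ge\Delta(A)-\gamma>\gamma.$$

Apply (F3b) to $-(X_j+Z')$, where $Z'$ is a fresh copy of $Z$. We obtain a standard Gaussian $G$, independent of the other users and of $Z$, with $\langle-X_j,G\rangle\ge e^\gamma-1=a$. Since $\tau\le a^2$,

$$\|X_j+\sqrt\tau\,G\|^2\le P_j-a\sqrt\tau.$$

So (17), with $T'_j=T_j+\sqrt\tau\,G$, gives $\Delta(A+\sqrt\tau\,G)\le C_Q-\lambda a\sqrt\tau+o(1)$.

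The displacement $\sqrt\tau\,G$ can now be absorbed by user $r$. Indeed, $T_r+\sqrt\tau\,G$ has the law of $T_r+Z_\tau$. By (18), it is within $2\epsilon\sqrt\tau$ of a random vector $\tilde T_r\in\mathcal T_r$. The vector $\tilde A=\tilde T_r+\sum_{i\ne r}T_i$ lies in the sumset, and (F2) gives

$$\Delta(\tilde A)\le C_Q-(\lambda a-2\epsilon)\sqrt\tau+o(1)\le C_Q-\eta+o(1).$$

In every case the vector has norm at most $\sqrt q+O(1)$. Lemma 1 gives $C_{\rm arb}\le C_Q-\eta$. Letting $Q\to\infty$ gives $C_{\rm arb}\le C_\infty-\eta$. $\square$
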